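# A Cubic Law for Overfitting in Decentralized Riemannian SGD with Geodesically Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex losses, Euclidean decentralized SGD with $N$ samples and small steps $\eta_t$ has generalization gap $O(\sum_t\eta_t/N)$. For its projected manifold versions, DPRGD and DPRGD-ATC, the known stability bounds carry a geometric factor exponential in $\sum_t\eta_t^2$. We determine the actual cost of geometry for smooth losses that are geodesically convex around a ball which their gradient flows cannot leave.

On locally symmetric manifolds, with sufficiently small steps, the additional gap is at most a network constant times $\sum_t\eta_t^3$. The additional uniform stability is at most of the order of its square root. On general smooth manifolds, every exponent in $(2,3)$ works.

Our main result is a matching lower bound for long runs with a constant step. It uses a product of spheres of polynomial dimension, a weighted complete graph, and one i.i.d. sample per agent. In this setting DPRGD can have a constant gap even with exact averaging, while DPRGD-ATC has gap $O(N^{-1/2})$ on the same problem. In an explicit parameter range, adapt-then-combine reduces the worst-case gap by a factor $\Theta(\sigma^2)$, where $\sigma$ is the mixing contraction factor.

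## 1 Introduction

Let $m$ agents hold $n$ samples each, and write $N=mn$ and $\Lambda=\sum_{t<T}\eta_t$. For smooth, convex, $G$-Lipschitz losses and small steps, SGD has expected generalization gap at most $2G^2\Lambda/N$ (Hardt et al., 2016). Decentralization preserves this bound in Euclidean space (Richards & Rebeschini, 2020; Le Bars et al., 2024).

Anonymous (2027) extends stability analysis to decentralized projected Riemannian gradient descent (DPRGD). There, projection multiplies the Euclidean nonconvex bound by $\exp(C_{\rm geom}\sum_t\eta_t^2)$, and an adapt-then-combine (ATC) variant has a smaller multiplier. The only proved separation of actual sensitivities is a one-step ratio $1+O(\eta^2)$. This leaves open whether projection can cause overfitting, and whether the update order can prevent it. We study both questions for convex losses, where the Euclidean expansion factor disappears and the effect of geometry can be isolated.

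The mechanism is visible on a sphere in the coordinates $x\propto(1,\xi)$. If all agents have the same $\|\xi_i\|$, a DPRGD step with mixing matrix $Q$ reads

$$\xi_i^+=\frac{\sum_jQ_{ij}\xi_j-\tilde\eta\,\nabla\ell_i(\xi_i)}{1+\tilde\eta\,\langle\xi_i,\nabla\ell_i(\xi_i)\rangle},\qquad \tilde\eta=\eta(1+\|\xi_i\|^2).\tag{1}$$

The numerator is the Euclidean update. Suppose the mean is near the origin and each agent lies a distance of order $\eta$ downhill on its own loss. Then the denominator is $1-\Theta(\eta^2)$, so a perturbation shared by the agents can grow exponentially. In our construction, a quartic term needed for convexity stops this growth at size $\sqrt\eta$. A convex coupling then transfers the motion to a flat factor, where it accumulates to size $\sqrt{\eta^3T}$.

**Informal theorem.** Consider smooth losses on a locally symmetric manifold that are geodesically convex around an invariant ball. For small steps and bounded mixing time, both methods satisfy

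$$\text{stability}\lesssim\frac\Lambda N+\Big(\sum_t\eta_t^3\Big)^{1/2},\qquad |\text{expected gap}|\lesssim\frac{1+\Lambda}N+\sum_t\eta_t^3.\tag{2}$$

Both cubic terms are attained for $n=1$ and a small constant step, once $\eta N$ and $\eta^2T/\log N$ are large.

The paper makes three contributions.

- **Overfitting caused by projection.** We construct i.i.d. convex problems with a constant gap although $\Lambda/N\to0$ (Theorem 3). Inside the step range of Anonymous (2027), the construction has uniform stability of order $\sqrt{\Lambda/N}$.
- **Matching additive bounds.** We prove (2) with constants that do not depend on the dimension (Theorem 1). The bounds can be small even when $\sum_t\eta_t^2$ is a power of $N$.
- **The true effect of update order.** For $n=1$ on weighted complete graphs, we identify the factor $\sigma^2$ by which ATC changes the worst-case gap itself (Theorem 2 and Corollary 4).

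### 1.1 Related work

**Stability on manifolds.** DPRGD is due to Deng & Hu (2025). We take the setting and the second-order estimates for projection from Anonymous (2027), the closest work to ours. That paper does not assume convexity, so our upper bounds do not replace its bounds for general losses. Kozachkov et al. (2022) derive generalization from Riemannian contraction. Ghirardelli et al. (2025) give conditions beyond cocoercivity under which a geodesic Euler step is nonexpansive in constant curvature. Gess et al. (2024) approximate Riemannian SGD by continuous flows on bounded time intervals. Our comparison with a flow needs no contraction of the discrete step and has no factor exponential in time.

**Overfitting in convex optimization.** For nonsmooth Euclidean losses, stability has an additional term $(\sum_t\eta_t^2)^{1/2}$ (Bassily et al., 2020), and gradient descent can overfit (Amir et al., 2021). We borrow the use of nearly orthogonal bad directions from Feldman (2016). Storing the training set in the iterate and decoding it through the loss is an idea of Schliserman et al. (2024). The gradient descent lower bounds in this line of work draw their instability from nonsmoothness. Our losses are uniformly smooth, and the instability comes from the denominator in (1).

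**Inexact gradients.** In Euclidean space, a gradient evaluated at distance $\delta$ from the query point satisfies the convexity inequality up to $O(\delta^2)$ (Devolder et al., 2014). Lemma 5 is a manifold version. It exploits the fact that curvature restricts the gradients a convex function can have, which also appears in the interpolation obstructions of Criscitiello & Boumal (2023). We control empirical gradients with the second-moment argument of Bousquet & Elisseeff (2002); see also Lei (2023).

## 2 Problem, algorithms, and stability

Let $\mathcal M$ be a compact $C^\infty$ embedded manifold without boundary, with the induced metric. Write $\mathcal P$ for nearest-point projection, $\Pi_x$ for the tangent projector, and $d$ for geodesic distance. All agents start at a fixed point $x_0$, and $B_r$ is the closed geodesic ball of radius $r$ about $x_0$. The dataset $S=(z_{ir})_{i\le m,r\le n}$ has empirical risk $F_S$. For i.i.d. samples, $F$ denotes the population risk.

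**Assumption 1 (Regularity).** *The reach of $\mathcal M$ is at least $\tau$. For some $0<h<\tau/4$, the bounds $\|D^j\mathcal P\|\le K_j$, $j\ge1$, hold in operator norm within distance $h$ of $\mathcal M$. Each loss $\ell(\cdot,z)$ is $C^2$, takes values in $[0,M_0]$, and has $\|\operatorname{grad}\ell\|\le G$. In the ambient norm, $\ell(\cdot,z)$ is $L_0$-Lipschitz and $\operatorname{grad}\ell(\cdot,z)$ is $L_g$-Lipschitz.*

On a compact manifold, globally geodesically convex functions are locally constant, so convexity must be imposed locally. Let $R_0$ be the radius specified in Appendix A.1. It depends only on the geometric constants above.

**Assumption 2 (Convexity around an invariant ball).** *For some $0<R\le R_0$, each $\ell(\cdot,z)$ is geodesically convex on $B_{4R}$, and $\langle\operatorname{grad}\ell(x,z),\log_xx_0\rangle\le0$ whenever $d(x,x_0)=R$.*

Call $p$ *admissible* if $2<p<3$, or if $p=3$ and $\mathcal M$ is locally symmetric, meaning that its curvature tensor is parallel. Spheres, Grassmannians, orthogonal groups, and their products are locally symmetric.

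The constants $c,C>0$ may change from line to line. They depend only on $p$, $R$, and finitely many constants of Assumption 1. They never depend on the dimension, the network, $N$, $T$, or the steps.

**Communication and updates.** Let $J=\mathbf 1\mathbf 1^\top/m$. Let $Q$ be nonnegative, symmetric, and doubly stochastic, with $\sigma=\|Q-J\|_2<1$. We measure mixing by

$$\kappa=\sum_{j\ge0}\omega_j,\qquad\omega_0=1,\qquad\omega_j=\tfrac12\max_{i,i'}\|(Q^j)_{i\cdot}-(Q^j)_{i'\cdot}\|_1\quad(j\ge1).$$

Since $\omega_j\le\min\{1,\sqrt m\sigma^j\}$, we have $\kappa\le C(1+\log m)/(1-\sigma)$. The complete-graph matrix

$$Q_\sigma=\sigma I+(1-\sigma)J,\qquad0\le\sigma\le\tfrac12,$$

has $\kappa\le2$.

The steps $\eta_t\ge0$ are fixed in advance. Agent $i$ draws an independent uniform index $I_i^t$ and computes $g_i^t=\operatorname{grad}\ell(x_i^t,z_{i,I_i^t})$. It then sets $x_i^{t+1}=\mathcal P(y_i^t)$, where

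$$y_i^t=\sum_jQ_{ij}x_j^t-\eta_tg_i^t\quad\text{(DPRGD)},\qquad y_i^t=\sum_jQ_{ij}(x_j^t-\eta_tg_j^t)\quad\text{(DPRGD-ATC)}.$$

A bar denotes the average over agents. The output is $\hat x^T=\mathcal P(\bar x^T)$.

**Stability and generalization.** Runs on datasets $S\sim S'$ that differ in one sample share their indices. Define

$$\varepsilon_{\rm stab}=\sup_{S\sim S',\,z}\mathbb E\,|\ell(\hat x^T(S),z)-\ell(\hat x^T(S'),z)|,\qquad\varepsilon_{\rm gen}=\mathbb E\,[F(\hat x^T)-F_S(\hat x^T)].$$

The second expectation includes an i.i.d. dataset. Both quantities are at most $M_0$ in absolute value.

## 3 Stability and generalization under convexity

**Theorem 1 (Additive geometric bounds).** *Let Assumptions 1 and 2 hold, let $p$ be admissible, and suppose $\max_t\eta_t\le c/\kappa^2$. Then both methods are well defined and satisfy*

$$\varepsilon_{\rm stab}\le\frac{2G^2\Lambda}N+C\sqrt\Gamma,\qquad|\varepsilon_{\rm gen}|\le C\Big(\frac{1+\Lambda}N+\Gamma\Big),\tag{3}$$

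*with $\Gamma=\kappa^p\sum_{t<T}\eta_t^p$.*

**How the proof handles curvature.** We compare the output with the gradient flow of the sampled minibatch losses, which is nonexpansive on $B_R$. The agents evaluate their gradients at some distance $\delta$ from the projected mean. A direct curvature estimate charges $O(\delta)$ per unit time for this displacement, which leads to squared steps.

Lemma 5 shows that this first-order error is large only when the convexity inequality has enough slack to absorb it. The remaining error is $O(\delta^{p-1})$, so the output stays within $C\sqrt\Gamma$ of the flow when $\Gamma$ is small. The gap depends on the square of this distance because $F-F_S$ has a small gradient at the endpoint of the flow.

## 4 The gain from adapt-then-combine

**Theorem 2 (Refined bound for DPRGD-ATC).** *Let Assumptions 1 and 2 hold on a locally symmetric manifold. Let $n=1$, $Q=Q_\sigma$, and $\eta_t=\eta\le c$. Then DPRGD-ATC satisfies (3) with*

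$$\Gamma=\eta^2+\sigma^2\eta^3T.$$

Mixing the gradients keeps the agents within $O(\sigma\eta)$ of each other. The rest of the displacement is proportional to the average gradient, whose squared norms are controlled by descent.

## 5 Overfitting caused by projection

**Theorem 3 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $n=1$, $m=N$, $Q=Q_\sigma$, and $\eta_t=\eta$. Fix a method, and put $\lambda=1$ for DPRGD and $\lambda=\sigma$ for DPRGD-ATC. Suppose*

$$\eta\le c,\qquad\lambda\eta N\ge C,\qquad\lambda\eta^2T\ge C\log N.\tag{4}$$

*Let $k=N^4$ and $\mathcal M=\mathbb S^{2k}\times(\mathbb S^1)^k$. Then there are a loss family satisfying Assumptions 1 and 2 with absolute constants, and a sample distribution, such that*

$$\varepsilon_{\rm stab}\ge c\sqrt{\Gamma_*},\qquad\varepsilon_{\rm gen}\ge c\,\Gamma_*,\qquad\Gamma_*=\min\{1,\lambda^2\eta^3T\}.$$

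*The loss family may depend on the method and on $N,\sigma,\eta,T$.*

**Proof mechanism.** The sphere carries two coordinate blocks, $\mathbf u$ and $\mathbf v$, and the torus carries $\mathbf w$. Each sample pulls $\mathbf u$ along its own axis. This creates persistent disagreement, and it also records the dataset in the support of $\mathbf u$.

A tiny coupling reads that support and moves $\mathbf v$ toward a codeword for the dataset. Projection amplifies $\mathbf v$ to size $\sqrt{\lambda\eta}$. Then $\mathbf v$ drags $\mathbf w$ a distance of order $\sqrt{\Gamma_*}$, to a point where every unseen sample pays a penalty and no training sample does.

Let $\mathcal C$ be the class of locally symmetric instances that satisfy Assumptions 1 and 2 with the constants of Theorem 3.

**Corollary 4 (Sharp rates and separation).** *Let $n=1$ and $Q=Q_\sigma$, and let $m=N$ be sufficiently large.*

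*(a) Assume (4), $\eta\le\lambda$, and $\lambda\eta\ge N^{-1/2}$. Then*

$$\sup_{\mathcal C}|\varepsilon_{\rm gen}|=\Theta\big(\min\{1,\lambda^2\eta^3T\}\big),\qquad\sup_{\mathcal C}\varepsilon_{\rm stab}=\Theta\big(\min\{1,\lambda\sqrt{\eta^3T}\}\big).$$

*(b) Let $\eta=N^{-1/4}$ and $T=\lceil N^{3/4}\rceil$. For $\sigma=0$, DPRGD has $\varepsilon_{\rm gen}\ge c$ on some instance in $\mathcal C$, whereas DPRGD-ATC has $|\varepsilon_{\rm gen}|\le CN^{-1/2}$ on every instance in $\mathcal C$. For $\sigma=1/4$, each method has $\varepsilon_{\rm gen}\ge c$ on some instance in $\mathcal C$.*

*(c) Fix $c_1>0$, and let $C_1$ be sufficiently large in terms of $c_1$. Let $\sigma=1/4$, $\eta=c_1N^{-1/2}$, and $C_1N\log N\le T\le N^{3/2}$. For each method, with constants depending on $c_1$,*

$$\sup_{\mathcal C}\varepsilon_{\rm stab}=\Theta\big(\sqrt{\Lambda/N}\big),\qquad\sup_{\mathcal C}|\varepsilon_{\rm gen}|=O(\Lambda/N).$$

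**Comparison with Euclidean bounds.** Part (b) shows that no exponent $p>3$ is possible in Theorem 1. In Euclidean space, the bound $2G^2\Lambda/N$ holds for both update orders when $\eta\le2\min_iQ_{ii}/L_g$ (Richards & Rebeschini, 2020; Le Bars et al., 2024). It applies in part (b) with $\sigma=1/4$ and gives $O(N^{-1/2})$. The constant gap there is therefore due to the manifold.

**Comparison with the multiplicative geometric factor.** The step threshold of Anonymous (2027) has order $m^{-1/2}$, so part (c) with small $c_1$ meets all hypotheses of its stability theorems. At the shortest horizon in (c), $\sum_t\eta_t^2=\Theta(\log N)$ and stability exceeds $\Lambda/N$ by a factor $N^{1/4-o(1)}$. Hence any bound $\varepsilon_{\rm stab}\le\Psi(\sum_t\eta_t^2)\,\Lambda/N$, with $\Psi$ nondecreasing and independent of $N$, needs $\Psi$ to grow at least exponentially. In the same regime the gap has the Euclidean order, so uniform stability cannot give the correct generalization rate.

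## 6 Conclusion

For convex losses on locally symmetric manifolds, the worst-case statistical cost of projection is governed by cubed steps. This cost can be a constant gap, and the update order can decide whether it occurs.

Our lower bound uses one sample per agent and a complete graph. Its dimension grows with $N$, as uniform convergence requires for a constant gap. We have not determined the sharp dependence on $n$ or on $\kappa$, nor whether the endpoint $p=3$ holds without local symmetry.

## A Complete proofs

### A.1 Geometric estimates

Geodesics solve $\ddot\gamma=D^2\mathcal P(\gamma)[\dot\gamma,\dot\gamma]$, and the Gauss equation expresses curvature through $D^2\mathcal P$. Standard ODE estimates and the inverse function theorem therefore give an $R_0>0$ with the following properties.

- Balls of radius at most $8R_0$ are strongly convex.
- On these balls, $\exp$, $\log$, and the curvature tensor have bounded derivatives of each order.
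- The Jacobi operator $\operatorname{Rm}(\cdot,\xi)\xi$ has norm at most one whenever $\|\xi\|\le8R_0$.

These estimates use only operator norms, so they do not involve the dimension.

Let $x,x'\in\mathcal M$ and let $y$ be an ambient point, with $x'$ and $y$ within distance $h$ of $x$. Projecting the chord gives $d(x,x')\le C\|x-x'\|$. Taylor's formula and $D\mathcal P(x)=\Pi_x$ give

$$\mathcal P(y)=x+\Pi_x(y-x)+O(\|y-x\|^2),\qquad\|\Pi_x-\Pi_{x'}\|\le C\|x-x'\|.\tag{5}$$

Taking $y=x'$ shows that $(I-\Pi_x)(x'-x)=O(\|x'-x\|^2)$. Hence a convex combination of manifold points of diameter $\delta\le h$ lies within $C\delta^2$ of $\mathcal M$.

**Lemma 5 (Convexity with a displaced gradient).** *Let Assumptions 1 and 2 hold, let $p$ be admissible, and let $f=\ell(\cdot,z)$. For $a,x,y\in B_{3R}$, with the ambient inner product,*

$$\langle\operatorname{grad}f(a),\log_xy\rangle\le f(y)-f(x)+C\,d(a,x)^{p-1}.$$

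*Proof.* Put $g=\operatorname{grad}f(a)$, $\xi=\log_ay$, and $\gamma(s)=\exp_a(s\xi)$ for $s\in[0,1]$. Identify the tangent spaces along $\gamma$ by parallel transport. Define

$$g(s)=\operatorname{grad}f(\gamma(s)),\qquad\mathcal R(s)=\operatorname{Rm}(\cdot,\dot\gamma)\dot\gamma,\qquad E(s)=D\exp_a(s\xi).$$

The operator $\mathcal R(s)$ is symmetric. Set $\beta(\zeta)=f(\exp_a\zeta)-f(a)-\langle g,\zeta\rangle$ and $H(s)=\operatorname{Hess}f[\dot\gamma,\dot\gamma]\ge0$. The slack in the convexity inequality between $a$ and $y$ is

$$\beta_1:=\beta(\xi)=\int_0^1(1-s)H(s)\,ds.$$

*Step 1: the gradient is almost parallel.* Since $0\preceq\operatorname{Hess}f\preceq L_gI$, we have $\|g'(s)\|^2\le L_gH(s)$. Thus $\|g(s)-g\|^2\le L_g\int_0^sH$, and

$$\int_0^1\|g(s)-g\|^2ds\le L_g\beta_1.$$

*Step 2: the gradient is almost constant in normal coordinates.* Within distance $cR$ of the segment $[0,\xi]$, the function $\beta$ is nonnegative by convexity and has bounded first and second derivatives. For a small constant $c'$,

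$$0\le\beta\big(s\xi-c'\nabla\beta(s\xi)\big)\le\beta(s\xi)-\tfrac{c'}2\|\nabla\beta(s\xi)\|^2.$$

Here $\beta(s\xi)\le\beta_1$ and $\nabla\beta(s\xi)=E(s)^\top g(s)-g$. Combining this with Step 1 gives

$$\|\varphi\|_{L^2[0,1]}\le C\sqrt{\beta_1},\qquad\varphi(s):=s\,(E(s)^\top-I)g.\tag{6}$$

*Step 3: curvature almost annihilates the gradient.* Let $q=(p-2)/(p-1)$. We claim that

$$\sup_s\|\mathcal R(s)g\|\le C\beta_1^{\,q}.\tag{7}$$

The matrix $Y(s)=sE(s)$ solves $Y''=-\mathcal RY$ with $Y(0)=0$ and $Y'(0)=I$.

If $p=3$, then $\mathcal R$ is constant. On its eigenspace with eigenvalue $\mu\in[-1,1]$, $E(s)$ acts as $\sin(s\sqrt\mu)/(s\sqrt\mu)$, read as a power series in $\mu$. This differs from $1$ by at least $s^2|\mu|/7$. Hence $\|\varphi\|_{L^2}\ge c\|\mathcal Rg\|$, and (6) gives (7).

If $p<3$, use the identity $\varphi''(s)=-sE(s)^\top\mathcal R(s)g$. Since $\varphi''(0)=0$ and $\|E(s)^{-1}\|\le C$, it gives $\|\mathcal R(s)g\|\le C\|\varphi'''\|_\infty$. Every derivative of $\varphi$ is bounded, because $\varphi$ depends on $f$ only through $g$. For scalar functions on $[0,1]$ and $j>4$, Sobolev embedding and interpolation give

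$$\|\phi'''\|_\infty\le C\|\phi\|_{H^4}\le C_j\|\phi\|_{L^2}^{1-4/j}\|\phi\|_{H^j}^{4/j}.$$

Apply this to $\phi=\langle\varphi,e\rangle$ for each unit vector $e$, with $j$ chosen so that $1-4/j\ge2q$. Since $\beta_1\le C$, (6) again gives (7).

*Step 4: moving the base point.* Let $\Phi(x)=\langle g,\log_xy\rangle+f(x)-f(y)$. This function has bounded Hessian, and $\Phi(a)=-\beta_1$.

For a unit vector $e\in T_a\mathcal M$, let $Z$ be the Jacobi field along $\gamma$ with $Z(0)=e$ and $Z(1)=0$. Then $\|Z\|\le C$, and the covariant derivative of $x\mapsto\log_xy$ in direction $e$ is $Z'(0)$. Taylor's formula for $Z(1)=0$ and the equation $Z''=-\mathcal RZ$ yield

$$D\Phi(a)[e]=\langle g,Z'(0)+e\rangle=\int_0^1(1-s)\langle\mathcal R(s)g,Z(s)\rangle\,ds.$$

With $\delta=d(a,x)$, (7) and Young's inequality give

$$\Phi(x)\le-\beta_1+C\beta_1^{\,q}\delta+C\delta^2\le C\delta^{1/(1-q)}=C\delta^{p-1}.\qquad\square$$

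### A.2 Projection domain and consensus error

Let $\delta_t$ be the ambient diameter of $\{x_i^t,y_i^t:i\le m\}$. The residual $r_i^t=x_i^{t+1}-y_i^t$ is normal at $x_i^{t+1}$ and has norm at most $\delta_t$.

Suppose $\delta_t\le h$. By (5), the normal components at $x_i^t$ of $x_j^t-x_i^t$ and of $g_j^t$ are $O(\delta_t^2)$ and $O(\delta_t)$, respectively. Applying (5) to $y_i^t$ then gives, for both methods,

$$\|r_i^t\|\le C\delta_t(\delta_t+\eta_t).\tag{8}$$

**Lemma 6 (Consensus).** *If $\max_t\eta_t\le c/\kappa^2$, then every projection in either method is unique. Moreover $\|\delta\|\le8G\kappa\|\eta\|$ in both the $\ell^p$ and the $\ell^\infty$ norm over $0\le t<T$.*

*Proof.* Suppose that the projections at all times $s<t$ are unique and that $\|r_i^s\|\le\delta_s/(4\kappa)$. The stacked iterates satisfy $X^{s+1}=QX^s+U^s$, where each row of $U^s$ has norm at most $G\eta_s+\delta_s/(4\kappa)$. Each point before projection is within one gradient step of the convex hull of the current iterates. Hence, for all $t'\le t$,

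$$\delta_{t'}\le2G\eta_{t'}+2\sum_{s<t'}\omega_{t'-1-s}\Big(G\eta_s+\frac{\delta_s}{4\kappa}\Big).$$

Young's convolution inequality on $\{0,\dots,t\}$ gives $\|\delta\|\le4G\kappa\|\eta\|+\frac12\|\delta\|$ in either norm.

In particular $\delta_t\le8Gc/\kappa$. For small $c$, the projections at time $t$ are unique, and (8) gives $\|r_i^t\|\le\delta_t/(4\kappa)$. This closes the induction. The points $x_i^{t+1}$ have diameter at most $3\delta_t\le h$, so their mean also has a unique projection. □

### A.3 Comparison with gradient flow

Let $f_t=m^{-1}\sum_i\ell(\cdot,z_{i,I_i^t})$. Starting at $\tilde x^0=x_0$, obtain $\tilde x^{t+1}$ from $\tilde x^t$ by solving

$$\dot{\tilde x}(s)=-\eta_t\operatorname{grad}f_t(\tilde x(s)),\qquad s\in[0,1].$$

By Assumption 2, the outward radial derivative of $f_t$ is nonnegative at radius $R$. By convexity it remains so up to radius $4R$. Thus the flow stays in $B_R$.

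**Lemma 7 (Distance to the flow).** *Under the hypotheses of Theorem 1, put $\mathcal E=\sum_{t<T}\delta_t^{p-1}(\eta_t+\delta_t)$. If $\mathcal E\le c$, then $d(\hat x^T,\tilde x^T)^2\le C\mathcal E\le R^2$.*

*Proof.* Join $\hat x^t$ to $\hat x^{t+1}$ by the curve $x(s)=\mathcal P(\bar x(s))$, where $\bar x(s)=(1-s)\bar x^t+s\bar x^{t+1}$. Double stochasticity gives $\bar x^{t+1}-\bar x^t=-\eta_t\bar g^t+\bar r^t$ for both methods.

The point $\bar x(s)$ is a convex combination of manifold points of diameter at most $3\delta_t$. It therefore lies within $C\delta_t^2$ of $\mathcal M$, and

$$\|D\mathcal P(\bar x(s))-\Pi_{x(s)}\|\le C\delta_t^2.$$

Also, $x(s)$ is within $C\delta_t$ of every $x_i^t$ and $x_i^{t+1}$. Normality of $r_i^t$ and (5) give $\|\Pi_{x(s)}r_i^t\|\le C\delta_t\|r_i^t\|$. With (8), and without any condition on $\mathcal E$, we obtain

$$\dot x(s)=-\eta_t\Pi_{x(s)}\bar g^t+O\big(\delta_t^2(\eta_t+\delta_t)\big).\tag{9}$$

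As long as $d(x(s),\tilde x(s))\le R$, we have $x(s)\in B_{2R}$ and $x_i^t\in B_{3R}$. In that case,

$$\frac{d}{ds}\frac{d(x,\tilde x)^2}2=\eta_t\langle\bar g^t,\log_x\tilde x\rangle+\eta_t\langle\operatorname{grad}f_t(\tilde x),\log_{\tilde x}x\rangle+O\big(\delta_t^2(\eta_t+\delta_t)\big).$$

Lemma 5, applied to each agent with $a=x_i^t$, bounds the first inner product by $f_t(\tilde x)-f_t(x)+C\delta_t^{p-1}$. Convexity bounds the second by $f_t(x)-f_t(\tilde x)$. The function values cancel, so the derivative is at most $C\delta_t^{p-1}(\eta_t+\delta_t)$.

Integrating and summing bounds the squared distance by $C\mathcal E$ up to the first time the distance reaches $R$. If $C\mathcal E<R^2$, that time never occurs. □

### A.4 Replace-one stability and expected generalization

*Proof of Theorem 1.* Lemma 6 and Hölder's inequality give $\mathcal E\le C\Gamma$ for every dataset and index array. The rest of the proof uses only this property of $\Gamma$. If $\Gamma$ exceeds a small constant, (3) follows from boundedness of the loss. Otherwise Lemma 7 gives

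$$d(\hat x^T,\tilde x^T)^2\le C\Gamma.\tag{10}$$

Consider the flows on two neighboring datasets. When the replaced sample is not selected, they follow the same convex function, and their distance does not increase. When it is selected, the two gradient fields differ by at most $2G/m$, and the distance increases by at most $2G\eta_t/m$. Selection has probability $1/n$, so

$$\mathbb E\,d(\tilde x^T(S),\tilde x^T(S'))\le2G\Lambda/N.\tag{11}$$

Each loss is $G$-Lipschitz in geodesic distance. Thus (10) and (11) prove the stability bound.

For generalization, let $\Delta=F-F_S$. Uniform stability bounds the absolute expected gap (Hardt et al., 2016, Theorem 2.2), so (11) gives $|\mathbb E\Delta(\tilde x^T)|\le2G^2\Lambda/N$. Taylor's formula along a geodesic gives

$$|\Delta(\hat x^T)-\Delta(\tilde x^T)|\le\tfrac12\|\operatorname{grad}\Delta(\tilde x^T)\|^2+\big(L_g+\tfrac12\big)\,d(\hat x^T,\tilde x^T)^2.\tag{12}$$

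Enumerate the samples as $z_1,\dots,z_N$, and let $\Delta_i=\operatorname{grad}F-\operatorname{grad}\ell(\cdot,z_i)$. These fields have mean zero at each fixed point. They are bounded by $2G$ and are $2L_g$-Lipschitz.

For $i\ne j$, let $\tilde x^{ij}$ be the endpoint of the flow after $z_i$ and $z_j$ are independently resampled. Then $\mathbb E\langle\Delta_i(\tilde x^{ij}),\Delta_j(\tilde x^{ij})\rangle=0$. Two applications of (11) give

$$\mathbb E\langle\Delta_i(\tilde x^T),\Delta_j(\tilde x^T)\rangle\le8GL_g\,\mathbb E\,d(\tilde x^T,\tilde x^{ij})\le32G^2L_g\Lambda/N.$$

Therefore $\mathbb E\|\operatorname{grad}\Delta(\tilde x^T)\|^2\le(4G^2+32G^2L_g\Lambda)/N$. Substituting this and (10) into (12) completes the proof. □

*Proof of Theorem 2.* Lemma 6 gives $\delta_t\le C\eta$. For ATC with $Q_\sigma$,

$$y_i^t-y_j^t=\sigma\big(x_i^t-x_j^t-\eta(g_i^t-g_j^t)\big)=O(\sigma\eta).$$

Projection is locally Lipschitz, so the iterates also have diameter $O(\sigma\eta)$ at every time. Since $\bar y^t-\bar x^t=-\eta\bar g^t$,

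$$\delta_t\le C\sigma\eta+\eta\|\bar g^t\|.$$

Because $n=1$, we have $\|\operatorname{grad}F_S(x(s))-\bar g^t\|\le C\delta_t$ along the curve in (9). For small $\eta$,

$$\frac d{ds}F_S(x(s))\le-\eta\|\bar g^t\|^2+C\eta\delta_t\|\bar g^t\|+C\eta\delta_t^2\le-\frac\eta2\|\bar g^t\|^2+C\sigma^2\eta^3.$$

Summation gives $\sum_t\eta\|\bar g^t\|^2\le2M_0+C\sigma^2\eta^3T$. With $p=3$ it follows that

$$\mathcal E\le C\eta\sum_t\delta_t^2\le C(\eta^2+\sigma^2\eta^3T).$$

The proof of Theorem 1 now applies with the stated $\Gamma$. □

### A.5 A scalar recursion

We first analyze a recursion in four variables, and then realize it as a run of the algorithm. Let $R\le\min\{R_0,1/10\}$ be the small absolute constant chosen in Lemma 9. Put

$$\theta=\frac R{10},\qquad\nu=\lambda\eta,\qquad\epsilon=N^{-5},\qquad\alpha=\frac{\theta\sqrt{\Gamma_*}}{\eta\nu^{3/2}T}.$$

By (4), we may assume that $\eta$, $1/(\nu N)$, and $\log N/(\eta\nu T)$ are as small as needed in terms of $\theta$. In particular $N$ is large, $\epsilon\le\theta^2\nu/32$, $1/N\le\Gamma_*\le\eta\nu^2T$, and $\alpha\le1$.

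Starting from $a=b=v=w=0$, iterate

$$\begin{aligned}a^+&=\mu\,[\sigma a+\lambda\tilde\eta(\theta-a)],&\qquad v^+&=\mu\,[v-\tilde\eta P],\\ b^+&=\mu\,[b+\tilde\eta(\theta-b)],&w^+&=w+\sqrt k\arctan\frac{\eta\alpha\rho^2(v-\alpha w)}{\sqrt k},\end{aligned}\tag{13}$$

where

$$\begin{aligned}\rho^2&=v^2+(v-\alpha w)^2,&P&=\rho^2(2v-\alpha w)+\epsilon v-\epsilon^2\mathbf 1_{b>a},\\ \tilde\eta&=\eta\Big[1+\big(1-\tfrac1N\big)a^2+\tfrac{b^2}N+v^2\Big],&\qquad V&=-\big(1-\tfrac1N\big)a(\theta-a)-\tfrac{b(\theta-b)}N+vP,\end{aligned}$$

and $\mu=(1+\tilde\eta V)^{-1}$.

**Lemma 8 (Amplification and drift).** *For $0\le t\le T$,*

$$0\le a_t\le5\theta\nu,\quad a_t\le b_t\le2\theta,\quad0\le\alpha w_t\le v_t\le\sqrt\nu,\quad w_t\le2\theta\sqrt{\Gamma_*}\,t/T.\tag{14}$$

*For $1\le t\le T$, we have $a_t\ge\theta\nu/2$, and $b_t-a_t$ is either zero or at least $1/N$. The sequence $(w_t)_{t\le T}$ is nondecreasing, and $W:=w_T\ge c\sqrt{\Gamma_*}$.*

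*Proof.* We prove (14) and the lower bound on $a_t$ by induction. Assume them at a time $t<T$. Then $\eta\le\tilde\eta\le2\eta$ and $v^2\le\rho^2\le2v^2$. Moreover,

$$v^3-\epsilon^2\le P\le2v^3+\epsilon v-\epsilon^2\mathbf 1_{b>a}.$$

*The projection factor.* We have $|V+\theta a|\le C(\nu^2+1/N)\le\theta^2\nu/4$. Consequently $0.9\le\mu\le1.1$, and

$$\mu\le1+7\theta^2\nu\tilde\eta,\qquad\mu\ge1+\theta^2\nu\tilde\eta/4\quad\text{if }t\ge1.$$

*The variables $a$ and $b$.* Since $\sigma\le1/2$,

$$\theta\nu/2\le0.9\,\nu(\theta-a)\le a^+\le1.1\,(2.5\,\theta\nu+2\theta\nu)\le5\theta\nu.$$

Also $b^+\le(1+7\theta^2\nu\tilde\eta)(2\theta-\theta\tilde\eta)\le2\theta$. Subtracting the two updates gives

$$b^+-a^+=\mu\big[(1-\tilde\eta)(b-a)+(1-\sigma)a+(1-\lambda)\tilde\eta(\theta-a)\big].$$

At $t=0$ this equals $(1-\lambda)\eta\theta$, which is zero or at least $\eta\theta/2\ge1/N$. For $t\ge1$ it is at least $\theta\nu/5\ge1/N$. In particular, $b>a$ from time $2$ on.

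*The variable $v$.* The map $v\mapsto v-\tilde\eta v^3$ is increasing on $[0,\sqrt\nu]$, and $\epsilon^2\le\nu^{3/2}/2$. Hence

$$v^+\le(1+7\theta^2\nu\tilde\eta)(1-\nu\tilde\eta/2)\sqrt\nu\le\sqrt\nu.$$

In the other direction,

$$v^+\ge\mu\big[(1-\tilde\eta(2v^2+\epsilon))v+\tilde\eta\epsilon^2\mathbf 1_{b>a}\big]\ge v/2.$$

Let $v_*=\theta\sqrt\nu/8$. If $v\le v_*$, then $2v^2+\epsilon\le\theta^2\nu/16$. The lower bound on $\mu$ gives

$$v^+\ge(1+\theta^2\nu\eta/8)\,v+\eta\epsilon^2\mathbf 1_{b>a}\qquad\text{whenever }v\le v_*.\tag{15}$$

At $t=0$, both sides of (15) vanish. In every case, therefore,

$$v^+\ge\min\{v,v_*/2\}.\tag{16}$$

*The variable $w$.* Since $x/2\le\arctan x\le x$ on $[0,1]$,

$$0\le\tfrac12\eta\alpha\rho^2(v-\alpha w)\le w^+-w\le\eta\alpha\rho^2(v-\alpha w).\tag{17}$$

The right side is at most $2\eta\alpha\nu^{3/2}=2\theta\sqrt{\Gamma_*}/T$, which proves the last bound in (14). That bound implies

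$$\alpha w^+\le\frac{2\theta^2\Gamma_*}{\eta\nu^{3/2}T}\le2\theta^2\sqrt\nu\le v_*/4.$$

Since $\eta\alpha^2\rho^2\le1$, (17) also gives $\alpha w^+\le v$. By (16), $\alpha w^+\le v^+$. This closes the induction.

*The final displacement.* Unless $v$ has already exceeded $v_*$, (15) gives $v_3\ge\eta\epsilon^2\ge N^{-11}$. It then grows geometrically, and exceeds $v_*$ within $C\log N/(\nu\eta)\le T/4$ steps. By (16), it stays at least $v_*/2$ afterwards.

For $t\ge T/2$, (17) and $\alpha w_t\le v_*/4$ give $w_{t+1}-w_t\ge\eta\alpha v_*^3/32$. Summing yields $W\ge c\,T\eta\alpha\nu^{3/2}\ge c\sqrt{\Gamma_*}$. □

### A.6 The loss family

The manifold $\mathbb S^{2k}\times(\mathbb S^1)^k$ is a symmetric space. Its projection normalizes each block separately, so its reach is one and each $K_j$ can be taken absolute. Near $x_0=(0,0,0)$ we use coordinates $(\mathbf u,\mathbf v,\mathbf w)\in(\mathbb R^k)^3$. The sphere component is $(1,\xi)/\sqrt{1+\|\xi\|^2}$ with $\xi=(\mathbf u,\mathbf v)$, and $\mathbf w$ lists the angles on the circles.

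**Codewords.** To each $N$-element set $A\subset[k]$ assign a unit vector $\zeta_A\in\{\pm k^{-1/2}\}^k$ such that $\langle\zeta_A,\zeta_{A'}\rangle\le1/2$ for $A\ne A'$. Such vectors exist: by Hoeffding's inequality, random signs fail with probability at most $k^{2N}e^{-k/8}<1$.

**Decoder.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\psi(\mathbf u)=\sum_{|A|=N}\zeta_A\prod_{z\in A}\chi(N^2\mathbf u_z)\prod_{z\notin A}\big(1-\chi(N^2\mathbf u_z)\big).$$

Over all subsets of $[k]$, the product weights sum to one. Their first and second partial derivatives have absolute sums at most $CN^2$ and $CN^4$. Using $\|\cdot\|_1\le N^2\|\cdot\|_2$ on $\mathbb R^k$, we obtain

$$\|\psi\|\le1,\qquad\|D\psi\|\le CN^4,\qquad\|D^2\psi\|\le CN^8.\tag{18}$$

**Penalty.** Let $W$ be the number from Lemma 8, and let $\mathcal K_z$ be the convex hull of $0$ and $\{W\zeta_A:A\ni z\}$. Take half the squared distance to the $W/8$-neighborhood of $\mathcal K_z$. Convolve it with a smooth probability density supported in the ball of radius $W/8$, and call the result $\Theta_z$.

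This function is smooth and nonnegative, with $0\preceq D^2\Theta_z\preceq I$. It vanishes on $\mathcal K_z$, and hence so does its gradient. If $z\notin A$, every point of $\mathcal K_z$ has inner product at most $W/2$ with $\zeta_A$. Then $\operatorname{dist}(W\zeta_A,\mathcal K_z)\ge W/2$, and

$$\Theta_z(W\zeta_A)\ge W^2/32\qquad(z\notin A).\tag{19}$$

**Losses.** With $\rho^2=\|\mathbf v\|^2+\|\mathbf v-\alpha\mathbf w\|^2$, set

$$\phi_z=\tfrac12\|\mathbf u\|^2-\theta\mathbf u_z+\tfrac14\rho^4+\tfrac\epsilon2\|\mathbf v\|^2-\epsilon^2\langle\mathbf v,\psi(\mathbf u)\rangle+\Theta_z(\mathbf w),\qquad z\in[k].$$

The sample distribution is uniform on $[k]$. For the stability bound we add one test sample $z=0$, with $\phi_0=\langle\mathbf w,\zeta_{[N]}\rangle$.

**Lemma 9 (Convexity and regularity).** *For a small absolute constant $R$ and large $N$, there are losses $\ell(\cdot,z)$ satisfying Assumptions 1 and 2 with absolute constants. On $B_{R/2}$, their values and gradients agree with those of $\phi_z$ plus a common constant.*

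*Proof.* In these coordinates, geodesics satisfy $\ddot{\mathbf w}=0$ and $\ddot\xi=2\langle\xi,\dot\xi\rangle\dot\xi/(1+\|\xi\|^2)$. Thus $\phi_0$ is affine along geodesics. For $z\in[k]$, the second derivative of $\phi_z$ along a geodesic is

$$D^2\phi_z[(\dot\xi,\dot{\mathbf w}),(\dot\xi,\dot{\mathbf w})]+\frac{2\langle\xi,\dot\xi\rangle\langle\nabla_\xi\phi_z,\dot\xi\rangle}{1+\|\xi\|^2}.\tag{20}$$

On $B_{4R}$ we have $\|(\mathbf u,\mathbf v,\mathbf w)\|\le5R$. Put $\mathcal Q=\|\dot{\mathbf u}\|^2+(\rho^2+\epsilon)\|\dot{\mathbf v}\|^2$.

Every term of $\phi_z$ other than the decoder term is convex in the coordinates. Together they contribute at least $\mathcal Q$ to the first term of (20); the part $\rho^2\|\dot{\mathbf v}\|^2$ comes from the quartic. By (18), the decoder contributes at most $C(\epsilon^{3/2}N^4+\epsilon^2N^8)\mathcal Q\le\mathcal Q/2$ in absolute value.

For the second term, $\|\mathbf v\|\le\rho$ gives $|\langle\xi,\dot\xi\rangle|\le2\sqrt{\mathcal Q}$. When $N$ is large in terms of $R$,

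$$\|\nabla_{\mathbf u}\phi_z\|\le CR,\qquad\|\nabla_{\mathbf v}\phi_z\|\le2\rho^3+\epsilon\|\mathbf v\|+\epsilon^2\le CR\sqrt{\rho^2+\epsilon},$$

with $C$ independent of $R$. The second term is therefore at most $CR\,\mathcal Q$ in absolute value. Choosing $R$ small makes (20) nonnegative.

Next add $C'(d(\cdot,x_0)-R/2)_+^3$ to every $\phi_z$. This function is $C^2$ and convex on $B_{4R}$. For a large absolute constant $C'$, its radial derivative at radius $R$ dominates $\|\operatorname{grad}\phi_z\|$, which gives the boundary condition in Assumption 2.

Finally, multiply by a smooth radial cutoff equal to one on $B_{4R}$ and zero outside $B_{5R}$, and add a constant to make the losses nonnegative. Their values and first two derivatives are bounded by absolute constants. On a product of unit spheres, $d(x,y)\le\frac\pi2\|x-y\|$, so the ambient Lipschitz conditions follow. □

### A.7 Proofs of the lower bound and its consequences

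*Proof of Theorem 3.* By Lemma 6, the method is well defined on every dataset. Suppose first that the samples $z_1,\dots,z_N\in[k]$ are distinct. Let $A$ be their set, let $\mathbf e_z$ be the standard basis vectors, and put $\bar{\mathbf e}=N^{-1}\sum_i\mathbf e_{z_i}$. We claim that for $t\le T$ the iterates are

$$\mathbf u_i^t=a_t(\mathbf e_{z_i}-\bar{\mathbf e})+b_t\bar{\mathbf e},\qquad\mathbf v_i^t=v_t\zeta_A,\qquad\mathbf w_i^t=w_t\zeta_A,\tag{21}$$

with coefficients given by (13). This holds at $t=0$. Assume it at time $t$. By (14), the coordinate vector has norm at most $5\theta=R/2$, so the agents lie in $B_{R/2}$.

*The gradients.* The entries of $\mathbf u_i$ are $0$ outside $A$, $(b-a)/N$ on $A\setminus\{z_i\}$, and $a+(b-a)/N$ at $z_i$. By Lemma 8, each entry is zero or at least $N^{-2}$. Hence $D\psi(\mathbf u_i)=0$ and $\psi(\mathbf u_i)=\mathbf 1_{b>a}\zeta_A$. Since $0\le w\le W$, the point $w\zeta_A$ lies in $\mathcal K_{z_i}$, where the penalty is inactive. Therefore

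$$\nabla_{\mathbf u}\phi_{z_i}=(a-\theta)(\mathbf e_{z_i}-\bar{\mathbf e})+(b-\theta)\bar{\mathbf e},\qquad\nabla_{\mathbf v}\phi_{z_i}=P\zeta_A,\qquad\nabla_{\mathbf w}\phi_{z_i}=-\alpha\rho^2(v-\alpha w)\zeta_A.$$

*The sphere update.* The vectors $\mathbf e_{z_i}-\bar{\mathbf e}$ and $\bar{\mathbf e}$ are orthogonal, with squared norms $1-1/N$ and $1/N$. Thus all agents share the values

$$s^2:=1+\|\xi_i\|^2=\tilde\eta/\eta,\qquad\langle\xi_i,\nabla_\xi\phi_{z_i}\rangle=V.$$

Differentiating the degree-zero homogeneous extension of the loss shows that the sphere component of the Riemannian gradient is $s\,(-V,\nabla_\xi\phi_{z_i})$. The sphere component of $y_i^t$ is consequently

$$\tfrac1s\Big(1+\tilde\eta V,\ \sum_jQ_{ij}\xi_j-\tilde\eta\nabla_\xi\phi_{z_i}\Big)\qquad\text{or}\qquad\tfrac1s\Big(1+\tilde\eta V,\ \sum_jQ_{ij}(\xi_j-\tilde\eta\nabla_\xi\phi_{z_j})\Big),$$

for DPRGD and ATC respectively. The coordinates of its projection are obtained by dividing by the first entry. The matrix $Q_\sigma$ multiplies $(\mathbf e_{z_i}-\bar{\mathbf e})_i$ by $\sigma$ and fixes vectors common to all agents. This gives the updates of $a$, $b$, and $v$ in (13).

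*The torus update.* All agents share the same angles and the same angular gradient. Under either method, angle $j$ therefore changes by $-\arctan(\eta\,\partial_{\mathbf w_j}\phi_{z_i})$. The entries of $\zeta_A$ are $\pm k^{-1/2}$ and $\arctan$ is odd, so this is the update of $w$ in (13). The claim (21) follows.

*Stability.* By (21), the output has coordinates $(b_T\bar{\mathbf e},v_T\zeta_A,W\zeta_A)$ and lies in $B_{R/2}$. Let $S$ list $[N]$, and let $S'$ replace one sample by $N+1$, giving a set $A'$. On the test sample $z=0$, the two outputs differ in loss by

$$W\big(1-\langle\zeta_{[N]},\zeta_{A'}\rangle\big)\ge W/2\ge c\sqrt{\Gamma_*}.$$

*Generalization.* Only the terms $-\theta\mathbf u_z$ and $\Theta_z$ depend on $z\in[k]$. For distinct samples, (19) gives

$$F(\hat x^T)-F_S(\hat x^T)=\theta b_T\Big(\frac1N-\frac1k\Big)+\frac1k\sum_{z\notin A}\Theta_z(W\zeta_A)\ge\frac{W^2}{64}\ge c\,\Gamma_*.$$

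A repeated sample has probability at most $N^2/k=N^{-2}$, and the gap is always at least $-M_0$. Since $\Gamma_*\ge1/N$ and $N$ is large, $\varepsilon_{\rm gen}\ge c\,\Gamma_*$. □

*Proof of Corollary 4.* All lower bounds follow from Theorem 3. Its conditions are assumed in (a), and they hold in (b) and (c) for large $N$. For the upper bounds we use $\kappa\le2$ and the cap $M_0$.

In (a), $\Lambda\ge1$ and $1/N\le\lambda^2\eta^2$ give $(1+\Lambda)/N\le2\lambda^2\eta^3T$. Also $\eta^2\le\lambda\eta\le\lambda^2\eta^3T$. Apply Theorem 1 to DPRGD and Theorem 2 to ATC.

In (b), both $(1+\Lambda)/N$ and $\eta^2$ are $O(N^{-1/2})$. Apply Theorem 2 with $\sigma=0$.

In (c), $\eta^3T=c_1^2\Lambda/N$ and $1\le\Lambda\le c_1N$. Apply Theorem 1. □
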